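# Constrained optimization in Hardy spaces with prescribed values and local bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best $L^2$ approximation on a measurable subset $I$ of the unit circle by $H^2$ functions $g$ that obey interpolation conditions and stay close to a reference function $h$ on the complement $J$. Both sets have positive measure. Baratchart, Leblond and Ponomarev solved this problem for finitely many interpolation points and one bound on $\|g-h\|_{L^2(J)}$. We allow interpolation modulo any inner function and impose a mean-square bound on every set of an arbitrary $\sigma$-algebra. This covers their problem as well as the pointwise bound $|g-h|\le M$.

If there are at least two admissible functions and none matches the data, we prove that all constraints are saturated and that there is a unique Lagrange multiplier $\lambda_0$. It is a positive function with integrable logarithm, it yields a formula for the solution, and it is the limit in measure of an explicit recursion. If, moreover, the constraints can be met with $\theta M$ in place of $M$ for some $\theta\in(0,1)$, then $\lambda_0M^2$ is integrable, and saturation singles out $\lambda_0$ among such weights. For pointwise bounds and sufficiently integrable data we then obtain $\lambda_0M^2\in L^p$ for $p<\pi/(2\arcsin\theta)$, and this exponent is sharp.

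**Key-words:** Hardy spaces, bounded extremal problems, interpolation, pointwise constraints, Lagrange multipliers, Carleman's formula.

## 1 Introduction

Suppose that a potential and its flux are measured on a part $I$ of the boundary of the unit disk. Through the Cauchy–Riemann equations, the measurements give an approximation $f$ to the trace on $I$ of a holomorphic function $g$. Frequency responses of a linear device, measured in a limited band, lead to the same situation. Recovering $g$ from $f$ is unstable, so one needs prior information on the inaccessible part $J$ of the boundary. Some values of $g$ inside the disk may also be known.

When the prior information is a bound on $\|g-h\|_{L^2(J)}$, best approximation of $f$ in $L^2(I)$ is the bounded extremal problem of [13, 1, 2]. Versions with an $L^p$ norm on both $I$ and $J$ are treated in [2, 3], and an abstract Hilbert space version in [7]. Baratchart, Leblond and Ponomarev [4] added finitely many interpolation conditions. Their main result [4, Th. 2] expresses the solution through the resolvent of a Toeplitz operator, with one Lagrange parameter that is fixed by saturation of the constraint.

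Prior information is often local, however. Different pieces of $J$ may carry different tolerances, and a physical law such as passivity imposes a bound at every point. The closest work in this direction is that of Baratchart, Leblond and Seyfert [5], which we quote from its arXiv version; see also [6], and [16] for a bound on the whole circle. For the constraint $|g|\le M$ on $J$, they prove saturation, a critical point equation and a Carleman formula, provided that the topological boundary of $I$ has measure zero. They ask how far this assumption can be relaxed, and they leave open the case of a general reference function $h$. The second restriction already excludes a single nonzero interpolation value, because removing that value by a change of unknown produces a reference function that is not the trace of an $H^2$ function.

Here we answer both questions, in a theorem that contains [4, Th. 2] as the case of one constraint. The sets $I$ and $J$ are only measurable, of positive measure, and $h\in L^2(J)$ is arbitrary. We assume that at least two functions are admissible and that none equals $f$ on $I$; neither assumption can be omitted. We obtain saturation, a unique multiplier function, a formula for the solution, and a convergent recursion for the multiplier. Under strict feasibility, which is automatic in [4], the multiplier is again determined by saturation within a natural class of weights. Allowing a general inner function costs nothing; the difficulty comes from the infinitely many constraints.

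Several ideas are borrowed. Weighted Carleman formulas and the dual functional appear in [2, 5]. The recursion is a variant of Lawson's reweighting [14], with a decreasing regularization in the spirit of [8]. Finding a dual optimizer as an almost everywhere limit of averages is familiar from [12]. The hypothesis of two admissible functions parallels the theorem of Adamyan, Arov and Krein on unimodular functions in a coset of $H^\infty$ [10, Ch. IV].

Section 2 collects the classical facts we use. Section 3 states and proves the main theorem. Section 4 finds the sharp integrability exponent of the multiplier for strictly feasible pointwise bounds. Section 5 gives an error estimate for the recursion and a stability estimate, and Section 6 concludes.

## 2 Background on Hardy and Smirnov classes

Let $\mathbb D$ be the unit disk and $\mathbb T=I\cup J$ a measurable partition of its boundary with $|I|,|J|>0$. Measures and integrals refer to normalized Lebesgue measure, and $\|\cdot\|_K$ is the norm of $L^2(K)$. As in [4], $u\vee v$ is the function equal to $u$ on $I$ and to $v$ on $J$.

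We identify holomorphic functions with their boundary values. Let $N^+$ be the Smirnov class, $N_0^+=zN^+$, and $\bar N_0^+$ the set of complex conjugates on $\mathbb T$ of its members. Similarly $\bar H_0^2=\overline{zH^2}$. The following facts are in [9, 10].

* $N^+$ is an algebra containing every $H^p$, $p>0$, and all outer functions and their reciprocals.
* If $G\in N^+$ and $G\not\equiv0$, then $\log|G|\in L^1(\mathbb T)$. In particular $G\ne0$ a.e.
* $N^+\cap L^p=H^p$. In particular, integrable members of $N_0^+$ have mean zero.
* For $p>0$, $H^p$ is closed in $L^p$, and convergence in $H^p$ implies locally uniform convergence in $\mathbb D$.
* (Kolmogorov) A holomorphic function with nonnegative real part has boundary values in weak $L^1$.

The third fact gives $H^2\cap\bar N_0^+=\{0\}$. We write $P_+$ for the projection of the direct sum $H^2\oplus\bar N_0^+$ onto $H^2$. On $L^2=H^2\oplus\bar H_0^2$ it is the usual orthogonal projection, given by the Cauchy integral.

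We also need two theorems on arithmetic means.

* (Komlós [11]) Given a bounded sequence in $L^1$, there are $u\in L^1$ and a subsequence such that the means of every further subsequence converge a.e. to $u$.
* (Banach–Saks) A weakly convergent sequence in a Hilbert space has a subsequence whose means converge in norm to the same limit.

## 3 The extremal problem and its solution

Fix $f\in L^2(I)$, $h\in L^2(J)$, $\psi\in H^2$ and an inner function $b$, possibly constant. Put
$$\mathcal A=\psi+bH^2,\qquad k=f\vee h .$$
When $b$ is a Blaschke product, $\mathcal A$ consists of the $H^2$ functions that interpolate $\psi$ at the zeros of $b$.

Let $\Sigma$ be a $\sigma$-algebra of measurable subsets of $J$ containing the null sets, and let $\mathbf E$ be the conditional expectation with respect to $\Sigma$. Thus $\int_J\lambda u=\int_J\lambda\,\mathbf Eu$ whenever $u\ge0$ and $\lambda\ge0$ is $\Sigma$-measurable. Given a nonnegative $\Sigma$-measurable $M\in L^2(J)$, set
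$$m(g)=\big(\mathbf E|g-h|^2\big)^{1/2},\qquad \mathcal B=\{g\in\mathcal A:\ m(g)\le M\ \text{a.e. on }J\}.$$
Equivalently, $g\in\mathcal A$ is admissible if $\int_K|g-h|^2\le\int_KM^2$ for all $K\in\Sigma$. The problem is
$$e_0=\min_{g\in\mathcal B}\|g-f\|_I^2. \tag{3.1}$$

The trivial $\sigma$-algebra gives the constraint of [4]. A finite or countable partition of $J$ gives one constraint on each piece. The $\sigma$-algebra of all measurable sets gives $|g-h|\le M$ a.e., which we call the *pointwise case*.

We measure violation of the constraints by $v(g)=\|(m(g)-M)_+\|_J$.

**Proposition 1.** *If $\mathcal B\neq\emptyset$, then (3.1) has a unique solution $g_0$, and $\liminf\|u_n-f\|_I^2\ge e_0$ whenever $u_n\in\mathcal A$ and $v(u_n)\to0$. If $\mathcal B$ has at least two elements, then $\log M\in L^1(J)$.*

*Proof.* By the conditional Minkowski inequality, $v$ is convex and continuous on $H^2$, hence weakly lower semicontinuous. Let $v(u_n)\to0$, and pass to a subsequence along which $\|u_n-f\|_I^2$ tends to its lower limit $L$, which we may suppose finite. Since $\|u_n-h\|_J\le\|M\|_J+v(u_n)$, the sequence is bounded in $H^2$. A weak limit point $g$ lies in $\mathcal B$ and satisfies $\|g-f\|_I^2\le L$. This proves the inequality and, applied to a minimizing sequence, existence. By strict convexity two solutions agree on $I$, so they coincide.

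If $g\ne g'$ belong to $\mathcal B$, then $\mathbf E|g-g'|^2\le4M^2$. Jensen's inequality gives $\log(4M^2)\ge\mathbf E\log|g-g'|^2$, and the right side is integrable. $\square$

From now on we assume:

> **(H)** $\mathcal B$ has at least two elements, and $f\notin\mathcal B|_I$.

Replacing $\psi$ by another element of $\mathcal A$ does not change the problem, so we take $\psi\in\mathcal B$. Some statements also require strict feasibility:

> **(S)** There are $\theta\in(0,1)$ and $g^*\in\mathcal A$ with $m(g^*)\le\theta M$.

For $\lambda>0$ with $\log\lambda\in L^1(J)$, put $w_\lambda=1\vee\lambda$, and let $\Phi_\lambda$ be the outer function with $|\Phi_\lambda|^2=w_\lambda$ on $\mathbb T$ and $\Phi_\lambda(0)>0$. Define
$$g_\lambda=\psi+\frac{b}{\Phi_\lambda}\,P_+\big(\Phi_\lambda\bar b\,(k-\psi)\big) \tag{3.2}$$
whenever the argument of $P_+$ lies in $H^2\oplus\bar N_0^+$. The argument lies in $L^2$ for all weights in
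$$\Lambda=\{\lambda>0:\ \lambda\text{ is }\Sigma\text{-measurable},\ \log\lambda\in L^1(J),\ \lambda M^2\in L^1(J)\},$$
because $\int_J\lambda|h-\psi|^2\le\int_J\lambda M^2$.

**Theorem 1.** *Under (H), the solution $g_0$ of (3.1) has the following properties.*

*(1) All constraints are saturated: $m(g_0)=M$ a.e. on $J$.*

*(2) There is exactly one measurable function $\lambda_0$ on $J$ such that*
$$\bar b\,\big[(f-g_0)\vee\lambda_0(h-g_0)\big]\in\bar N_0^+. \tag{3.3}$$
*It is positive and $\Sigma$-measurable, $\log\lambda_0\in L^1(J)$, and $g_0=g_{\lambda_0}$.*

*(3) The recursion*
$$\lambda_1=1,\qquad g_n=g_{\lambda_n},\qquad \lambda_{n+1}=\max\Big\{\lambda_n\frac{m(g_n)}{M},\ \frac1{\sqrt{n+1}}\Big\} \tag{3.4}$$
*stays in $\Lambda$. The weights $\lambda_n$ tend to $\lambda_0$ in measure. The functions $g_n$ tend to $g_0$ in $L^2(I)$, in measure on $J$, and locally uniformly in $\mathbb D$.*

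*(4) If (S) holds as well, then $\lambda_0\in\Lambda$, and $\lambda_0$ is the only $\lambda\in\Lambda$ with $m(g_\lambda)=M$. In this case*
$$g_0(z)=\psi(z)+\frac{b(z)}{2\pi i}\int_{\mathbb T}\frac{\Phi_{\lambda_0}(\xi)}{\Phi_{\lambda_0}(z)}\,\big(\bar b\,(k-\psi)\big)(\xi)\,\frac{d\xi}{\xi-z},\qquad z\in\mathbb D .$$

*Remark 1.* Let $\Sigma$ be trivial and $M>0$. Since $H^2|_J$ is dense in $L^2(J)$ [4, Prop. 3], the set $\mathcal B$ is infinite and (S) holds. The multiplier is a constant $1+\mu$ with $\mu>-1$. In terms of the Toeplitz operator $\phi=P_+\chi_J$ on $H^2$, relation (3.3) reads
$$\bar b(g_0-\psi)=(1+\mu\phi)^{-1}P_+\big(\bar b(f-\psi)\vee(1+\mu)\bar b(h-\psi)\big),$$
for any $\psi\in\mathcal A$. Together with (4), this is [4, Th. 2].

*Remark 2.* Both parts of (H) are needed for (1). If $f=g|_I$ with $g\in\mathcal B$, then $g_0=g$, whether or not $g$ saturates the constraints. If $h=0$, $b=1$, $M>0$ and $\log M\notin L^1(J)$, then $\mathcal B=\{0\}$ by Proposition 1, and $m(g_0)=0$.

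We first study a fixed weight, then show that (3.4) maximizes the dual functional, and finally identify the limit of a maximizing sequence.

### 3.1 Solution for a fixed weight

For $\lambda\in\Lambda$ let $r_\lambda=k-g_\lambda$. By (3.2),
$$\Phi_\lambda\bar b\,r_\lambda\in\bar H_0^2,\qquad\text{and hence}\qquad \bar b\,w_\lambda r_\lambda\in\bar N_0^+. \tag{3.5}$$
The dual functional is
$$D(\lambda)=\int_{\mathbb T}w_\lambda|r_\lambda|^2-\int_J\lambda M^2=\|g_\lambda-f\|_I^2+\int_J\lambda\big(m(g_\lambda)^2-M^2\big).$$

**Lemma 1.** *For $\lambda\in\Lambda$ and $g\in\mathcal B$,*
$$\int_{\mathbb T}w_\lambda|g-g_\lambda|^2+\int_J\lambda\big(M^2-m(g)^2\big)=\|g-f\|_I^2-D(\lambda). \tag{3.6}$$
*In particular $D(\lambda)\le e_0$. If $\nu\in\Lambda$ satisfies $\lambda\, m(g_\lambda)\le\nu M$, then*
$$D(\nu)-D(\lambda)\ge\int_J(\nu-\lambda)\Big(\frac\lambda\nu\,m(g_\lambda)^2-M^2\Big). \tag{3.7}$$

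*Proof.* The integral $\int w_\lambda|k-g|^2=\|g-f\|_I^2+\int_J\lambda\, m(g)^2$ is finite. Hence $\Phi_\lambda\bar b(g-g_\lambda)\in N^+\cap L^2=H^2$. By (3.5) this function is orthogonal to $\Phi_\lambda\bar br_\lambda$, so
$$\int w_\lambda|k-g|^2=\int w_\lambda|r_\lambda|^2+\int w_\lambda|g-g_\lambda|^2.$$
This is (3.6). Taking $g=g_0$ gives $D(\lambda)\le e_0$.

Next put $F=w_\lambda r_\lambda$. The assumption on $\nu$ makes $|F|^2/w_\nu$ integrable, so $\bar Fr_\nu\in L^1$ by the Cauchy–Schwarz inequality. Therefore
$$\bar F(r_\lambda-r_\nu)=(b\bar F)\cdot\bar b(g_\nu-g_\lambda)$$
lies in $N_0^+\cap L^1$ and has mean zero. Integrating the inequality $w_\nu|r_\nu|^2\ge2\operatorname{Re}(\bar Fr_\nu)-|F|^2/w_\nu$, we obtain
$$\int w_\nu|r_\nu|^2\ge\int\Big(2w_\lambda-\frac{w_\lambda^2}{w_\nu}\Big)|r_\lambda|^2=\int w_\lambda|r_\lambda|^2+\int_J\Big(\lambda-\frac{\lambda^2}{\nu}\Big)m(g_\lambda)^2,$$
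which is (3.7). $\square$

### 3.2 Construction of a maximizing sequence

**Lemma 2.** *The recursion (3.4) stays in $\Lambda$, each $g_n$ belongs to $\mathcal A$, and $D(\lambda_n)$ increases to $e_0$.*

*Proof.* Write $m_n=m(g_n)$. If $\lambda_n\in\Lambda$, then $\lambda_{n+1}M^2\le\lambda_nm_nM+M^2$, which is integrable by the Cauchy–Schwarz inequality. The function $\log\lambda_{n+1}$ is bounded below, and it is at most $\lambda_{n+1}M^2-2\log M\in L^1(J)$. So $\lambda_{n+1}\in\Lambda$. Since $\lambda_n\ge n^{-1/2}$, we have $1/\Phi_{\lambda_n}\in H^\infty$ and $g_n\in\mathcal A$.

Put $\gamma_n=D(\lambda_{n+1})-D(\lambda_n)$. We claim that
$$\gamma_n\ge\int_JM^2\,\frac{(\lambda_{n+1}-\lambda_n)^2}{\lambda_n}. \tag{3.8}$$
Apply (3.7) with $\lambda=\lambda_n$ and $\nu=\lambda_{n+1}$. Where $\nu=\lambda m_n/M$, the integrands of (3.7) and (3.8) are equal. Elsewhere $\lambda m_n/M<\nu=(n+1)^{-1/2}\le\lambda$, and then
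$$(\lambda-\nu)\Big(M^2-\frac{\lambda m_n^2}{\nu}\Big)\ge(\lambda-\nu)M^2\Big(1-\frac\nu\lambda\Big).$$
This proves (3.8). In particular $\gamma_n\ge0$, and $\sum\gamma_n<\infty$ because $D\le e_0$.

Let $a_n=\int_J\lambda_nM^2$. By (3.8) and the Cauchy–Schwarz inequality,
$$\int_JM^2|\lambda_{n+1}-\lambda_n|\le\sqrt{a_n\gamma_n}.$$
Thus $\sqrt{a_{n+1}}\le\sqrt{a_n}+\sqrt{\gamma_n}$, and summation gives $a_n=O(n)$.

On the set $\{m_n>M\}$ the integrand of (3.8) equals $\lambda_n(m_n-M)^2$. Hence
$$v(g_n)^2\le\sqrt n\,\gamma_n. \tag{3.9}$$
Using $M^2-m_n^2\le2M(M-m_n)$ and $\lambda_nm_n/M\ge\lambda_{n+1}-n^{-1/2}$, we also get
$$\|g_n-f\|_I^2-D(\lambda_n)=\int_J\lambda_n(M^2-m_n^2)\le2\sqrt{a_n\gamma_n}+2n^{-1/2}\|M\|_J^2. \tag{3.10}$$

Since $\sum\gamma_n<\infty$, we have $n\gamma_n\to0$ along some subsequence. Along it, the right sides of (3.9) and (3.10) tend to zero. Proposition 1 now gives $\lim D(\lambda_n)\ge e_0$. $\square$

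### 3.3 Passage to the limit

Write $w_n,\Phi_n,r_n$ for the objects attached to $\lambda_n$, and let $r_0=k-g_0$. The functions $\eta_n=\Phi_n(g_0-g_n)$ belong to $H^2$. By (3.6) and Lemma 2,
$$\|\eta_n\|_{\mathbb T}^2\le e_0-D(\lambda_n)\to0. \tag{3.11}$$

Without (S), the numbers $a_n$ need not be bounded. Compactness will come from a second admissible function. Choose $g'\in\mathcal B$ with $d=g'-g_0\not\equiv0$. Applying (3.6) to $g'$ and to $g_0$ shows that $\Phi_nd$ is bounded in $L^2$. Let $q$ be an outer function with
$$|q|=\frac{\min(1,|d|)}{1+|r_0|}\quad\text{on }\mathbb T;$$
the logarithm of this modulus is integrable. Set
$$X_n=q\,\Phi_n,\qquad Y_n=q\,\overline{\Phi_n\bar b\,r_n},\qquad \tau=b\,\bar r_0\,q/\bar q\in L^2(\mathbb T).$$
Since $\Phi_nr_n=\Phi_nr_0+\eta_n$, we have
$$Y_n=\tau\bar X_n+qb\,\bar\eta_n. \tag{3.12}$$
Both $|q|$ and $|qr_0|$ are at most $|d|$, and $|q|\le1$. Hence $X_n$ is bounded in $H^2$ and, by (3.5), $Y_n$ is bounded in $zH^2$.

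**Claim.** *Every subsequence of $(\lambda_n)$ has a further subsequence converging a.e. to a positive $\Sigma$-measurable function $\lambda_0$ that satisfies (3.3) and $\log\lambda_0\in L^1(J)$. Along it, $g_n\to g_0$ locally uniformly. Moreover, $r_0\neq0$ a.e.*

*Proof.* Apply weak compactness, the Komlós theorem and the Banach–Saks theorem, in this order. After relabelling we may assume that:

* $X_n\rightharpoonup X$ and $Y_n\rightharpoonup Y$ in $H^2$;
* the means of $|X_n|^2=|q|^2w_n$ converge a.e. to a finite function $|q|^2w_0$;
* the means of $X_n$ converge to $X$ in $L^2$.

Here $w_0=1\vee\lambda_0$, where $\lambda_0\ge0$ is $\Sigma$-measurable.

We compute the boundary values of $XY$ in two ways. First, testing (3.12) against bounded functions and using (3.11) gives $Y=\tau\bar X$. Therefore
$$XY=\tau|X|^2. \tag{3.13}$$

Second, (3.11) and (3.12) show that $X_nY_n-\tau|X_n|^2\to0$ in $L^1$. So the means of $X_nY_n$ tend to $\tau|q|^2w_0$ in measure. They are bounded in $H^1$, so by Vitali's theorem they converge in $H^{1/2}$. At each point of $\mathbb D$ they tend to $XY$. Consequently
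$$XY=\tau|q|^2w_0=q^2\,b\,w_0\bar r_0. \tag{3.14}$$

Thus $bw_0\bar r_0=XY/q^2\in N_0^+$, which is (3.3). On $I$ this function equals $b\,\overline{(f-g_0)}$, so by (H) it is not identically zero. It is therefore nonzero a.e., and so are $w_0$, $r_0$, $\tau$ and $X$. Comparing (3.13) with (3.14) yields
$$|X|^2=|q|^2w_0.$$
In particular $\log\lambda_0\in L^1(J)$.

It follows that the means of $|X_n-X|^2=|X_n|^2-2\operatorname{Re}(X_n\bar X)+|X|^2$ tend to zero in measure. By concavity of $t\mapsto\min(1,t)$,
$$\frac1N\sum_{n\le N}\int\min\big(1,|X_n-X|^2\big)\le\int\min\Big(1,\frac1N\sum_{n\le N}|X_n-X|^2\Big)\to0 .$$
Hence $X_n\to X$ a.e. along a further subsequence, and then $\lambda_n\to\lambda_0$ a.e.

Finally, the $X_n$ have no zeros in $\mathbb D$ and tend to $X\not\equiv0$ locally uniformly. By Hurwitz's theorem $X$ has no zeros. So $g_0-g_n=q\eta_n/X_n\to0$ locally uniformly. $\square$

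*Proof of Theorem 1.* Let $\lambda_0$ be given by the Claim, and suppose that $\lambda'$ also satisfies (3.3). Then $\bar b\,[0\vee(\lambda_0-\lambda')r_0]$ belongs to $\bar N_0^+$ and vanishes on $I$, so it is zero. Since $r_0\ne0$ a.e., we get $\lambda'=\lambda_0$.

The limit in the Claim therefore does not depend on the subsequence. Hence $\lambda_n\to\lambda_0$ in measure and $g_n\to g_0$ locally uniformly. The other assertions of (3) follow from (3.11) and $|g_n-g_0|=|\eta_n|/\sqrt{w_n}$.

Apply Fatou's lemma to (3.6) along a subsequence on which $\lambda_n$ and $g_n$ converge a.e. For every $g\in\mathcal B$ this gives
$$\int_{\mathbb T}w_0|g-g_0|^2+\int_J\lambda_0\big(M^2-m(g)^2\big)\le\|g-f\|_I^2-e_0. \tag{3.15}$$
Taking $g=g_0$ proves (1), because $\lambda_0>0$ a.e.

Write $\Phi_0=\Phi_{\lambda_0}$. Taking $g=\psi$ in (3.15) shows that $\Phi_0\bar b(g_0-\psi)\in N^+\cap L^2=H^2$. By (3.3), $\Phi_0\bar br_0=\bar bw_0r_0/\bar\Phi_0\in\bar N_0^+$. These two functions add up to $\Phi_0\bar b(k-\psi)$. So $g_0=g_{\lambda_0}$, which completes (2).

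Under (S), taking $g=g^*$ in (3.15) gives
$$(1-\theta^2)\int_J\lambda_0M^2\le\|g^*-f\|_I^2-e_0.$$
Thus $\lambda_0\in\Lambda$, and the projection in (3.2) is a Cauchy integral.

Conversely, let $\lambda\in\Lambda$ satisfy $m(g_\lambda)=M$. Then $\bar b(g_\lambda-\psi)\in N^+\cap L^2$, so $g_\lambda\in\mathcal B$. Also $\|g_\lambda-f\|_I^2=D(\lambda)\le e_0$, so $g_\lambda=g_0$. By (3.5), $\lambda$ satisfies (3.3), and therefore $\lambda=\lambda_0$. $\square$

## 4 Integrability of the multiplier

In this section we work in the pointwise case. The margin in (S) then controls the singularities of $\lambda_0$.

### 4.1 The critical exponent

**Theorem 2.** *Assume (H) and (S) in the pointwise case, and let*
$$p_\theta=\frac{\pi}{2\arcsin\theta}.$$
*If $1<p<p_\theta$ and $f-g^*\in L^{2p}(I)$, then*
$$\|\lambda_0M^2\|_{L^p(J)}\le C(p,\theta)\,\|f-g^*\|_{L^{2p}(I)}^2 .$$
*If $f-g^*\in L^\infty(I)$, then $\lambda_0M^2$ belongs to weak $L^{p_\theta}$ on $J$.*

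The proof uses the method of subharmonic functions known from conjugate function inequalities [15]. In the setting of [5] one can take $g^*=h=0$. The function $G$ below is then real on $J$, and M. Riesz's theorem can replace the sector argument.

*Proof.* Let $\alpha=\arcsin\theta$, and let $S$ be the closed convex sector $|\arg\zeta|\le\alpha$. It contains the disk $|\zeta-1|\le\theta$. Put
$$G=-w_0\,\bar r_0\,(g_0-g^*)=w_0\big(|r_0|^2-\bar r_0(k-g^*)\big).$$
By Theorem 1, $G\in N_0^+\cap L^1$. So $G\in H^1$ and $G(0)=0$.

On $J$ we have $|r_0|=M$ and $|k-g^*|\le\theta M$. Hence
$$G\in S\quad\text{and}\quad|G|\ge(1-\theta)\lambda_0M^2\qquad\text{a.e. on }J. \tag{4.1}$$
On $I$ we likewise have $G\in S$ wherever $|f-g^*|\le\theta|r_0|$. At the other points of $I$,
$$\operatorname{dist}(G,S)\le|r_0|\,|f-g^*|\le\theta^{-1}|f-g^*|^2.$$
Thus $\operatorname{dist}(G,S)\le u$ on $\mathbb T$, where $u=\theta^{-1}|f-g^*|^2$ on $I$ and $u=0$ on $J$.

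For $\rho\ge0$ and $|t|\le\pi$ define
$$U(\rho e^{it})=-\rho^p\cos\big(\min(p|t|,\pi)\big).$$
This function is $C^1$, harmonic for $|t|<\pi/p$, and equal to $\rho^p$ elsewhere, so it is subharmonic in $\mathbb C$. With $c=\frac12\cos(p\alpha)>0$, the function $U(\zeta)+c|\zeta|^p$ is negative on $S\setminus\{0\}$. By homogeneity and compactness of the unit circle, there is $C=C(p,\theta)$ such that
$$U(\zeta)+c|\zeta|^p\le C\operatorname{dist}(\zeta,S)^p,\qquad\zeta\in\mathbb C.$$

Let $G_\rho(z)=G(\rho z)$ for $\rho<1$. Subharmonicity gives $\int U(G_\rho)\ge U(G(0))=0$. Therefore
$$c\int|G_\rho|^p\le C\int\operatorname{dist}(G_\rho,S)^p\le C\int u^p.$$
The last step is Jensen's inequality for the Poisson integral and the convex function $\operatorname{dist}(\cdot,S)^p$. Letting $\rho\to1$ and using (4.1) proves the first assertion.

Now let $u$ be bounded, and put $A=\|u\|_\infty/\theta$. The disk of radius $\|u\|_\infty$ about $A$ lies in $S$, and $S+S=S$. So $G+A$ takes its values in $S$ on $\mathbb T$, hence in $\mathbb D$. Then $(G+A+1)^{p_\theta}$ has nonnegative real part, and Kolmogorov's theorem together with (4.1) proves the second assertion. $\square$

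For continuous reference data and finitely many interpolation conditions, strict feasibility is automatic, however irregular $I$ may be.

**Corollary 1.** *In the pointwise case, let $b$ be a finite Blaschke product, let $h$ be the restriction of a continuous function on $\mathbb T$, and let $M$ be bounded below by a positive constant. If $f\notin\mathcal B|_I$, then (H) and (S) hold. If moreover $f\in L^{2p}(I)$ with $1\le p<\infty$, then $\lambda_0M^2\in L^p(J)$.*

*Proof.* Given $\varepsilon>0$, let $Q$ be the outer function with modulus $\varepsilon$ on $J$, modulus $\varepsilon^{-|J|/|I|}$ on $I$, and $Q(0)=1$. Then $(1-Q)/z\in H^\infty$ is within $\varepsilon$ of $\bar z$ on $J$. The closure of $H^\infty|_J$ in $L^\infty(J)$ is thus an algebra containing $z$ and $\bar z$, so it contains $C(\mathbb T)|_J$.

The set $\mathcal A$ contains a polynomial $\psi_1$, and $\bar b(h-\psi_1)\in C(\mathbb T)|_J$. Hence, for every $\theta>0$, there is $g^*\in\psi_1+bH^\infty$ with $|g^*-h|\le\theta M$. For $\theta<1$ the functions $g^*+tb$ with small $t$ are admissible, which gives (H). The case $p=1$ is Theorem 1(4). For $p>1$, apply Theorem 2 with $\theta$ so small that $p<p_\theta$. $\square$

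### 4.2 Sharpness

**Proposition 2.** *Consider the pointwise case with $J=\{z\in\mathbb T:\operatorname{Re}z>0\}$, $b=1$ and $M=1$. For each $\beta\in(0,1]$ there are bounded $f$ and $h$ such that (H) holds and $\lambda_0\asymp|1-z|^{-\beta}$ on $J$. If $\beta<1$, then (S) holds with a constant $g^*$ and $\theta=\sin(\beta\pi/2)$.*

For $\beta<1$ we have $p_\theta=1/\beta$ and $\lambda_0\notin L^{p_\theta}(J)$, so the exponent of Theorem 2 is sharp for every $\theta$. For $\beta=1$ we have $\lambda_0\notin\Lambda$, so (S) cannot be dropped from Theorem 1(4).

*Proof.* For $z\in\mathbb D\setminus\{0\}$ we have $z+1+1/z\notin[-1,3]$. Let $\kappa(z)$ be the root of
$$\kappa+1/\kappa=2(z+1+1/z)$$
with $|\kappa|<1$. Then $\kappa\in H^\infty$, $\kappa(0)=0$, and $3-2\sqrt2\le\kappa\le1$ on $J$. For $0<s\le1$ put $F_s=\kappa\cdot(1-z)^{-s}\in N_0^+$, and define
$$f=\bar F_\beta\ \text{ on }I,\qquad h=\bar F_\beta/|F_\beta|=e^{i\beta\arg(1-z)}\ \text{ on }J.$$
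Both $0$ and $(1-z)^\beta$ belong to $\mathcal B$.

We show that $g_0=0$. Let $g\in\mathcal B$ and $0<s<\beta$. Since $g$ is bounded on $J$ and $F_s$ is bounded on $I$, the product $F_sg$ lies in $N_0^+\cap L^1$ and has mean zero. On $J$, using $|g-h|\le1$ and $|\arg(1-z)|\le\pi/2$,
$$\operatorname{Re}(F_sg)\ge\operatorname{Re}(F_sh)-|F_s|=|F_s|\big[\cos\big((\beta-s)\arg(1-z)\big)-1\big]\ge-2(\beta-s)^2|F_s|.$$
Since $\int_J|F_s|\le C/(1-s)$ and $\beta-s\le1-s$, it follows that
$$\operatorname{Re}\int_IF_sg\le2C(\beta-s).$$
Letting $s\uparrow\beta$ gives $\operatorname{Re}\int_I\bar fg\le0$, so $\|g-f\|_I\ge\|f\|_I$. Thus $g_0=0$, and (H) holds because $f\ne0$.

Now $f\vee|F_\beta|h=\bar F_\beta\in\bar N_0^+$. By the uniqueness in Theorem 1(2), $\lambda_0=|F_\beta|$ on $J$.

Finally, let $\beta<1$ and $\alpha=\beta\pi/2$. For $|t|\le\alpha$ we have $|e^{it}-\cos\alpha|\le\sin\alpha$. So $g^*=\cos\alpha$ satisfies (S) with $\theta=\sin\alpha$. $\square$

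## 5 Error estimate and stability

Square integrability of the multiplier gives a rate for the recursion.

**Proposition 3.** *Assume (H), (S) and $\lambda_0M\in L^2(J)$. Then the iterates (3.4) satisfy*
$$\|g_n-g_0\|_I^2\le e_0-D(\lambda_n)=O(n^{-1/2}).$$
*This applies in particular in the setting of Corollary 1 when $f\in L^4(I)$.*

*Proof.* The inequality follows from (3.11). Since $\int_J\lambda_0^2|r_0|^2=\|\lambda_0M\|_J^2<\infty$, relation (3.3) says that $w_0r_0$ is orthogonal to $bH^2$. Let $g\in\mathcal A$. On $J$ we have $g-g_0=r_0+(g-h)$, so the conditional Cauchy–Schwarz inequality gives
$$e_0-\|g-f\|_I^2\le2\operatorname{Re}\int_I\bar r_0(g-g_0)=-2\operatorname{Re}\int_J\lambda_0\bar r_0(g-g_0)\le2\int_J\lambda_0M\big(m(g)-M\big).$$
The last term is at most $2\|\lambda_0M\|_J\,v(g)$.

By (3.6) with $g=g^*$, the numbers $a_n$ are bounded. Take $g=g_n$ above and use (3.9) and (3.10). For the nonincreasing sequence $\delta_n=e_0-D(\lambda_n)$ we get
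$$\delta_n\le C\big(n^{1/4}\gamma_n^{1/2}+n^{-1/2}\big).$$
For each $N$, some $n\in[N,2N)$ has $\gamma_n\le\delta_N/N$, and $\delta_{2N}\le\delta_n$. So $x_N=\sqrt N\,\delta_N$ satisfies $x_{2N}\le C'(1+\sqrt{x_N})$. Hence $x_N$ is bounded along powers of two, and monotonicity of $\delta_n$ gives the rate for all $n$. $\square$

The dependence of the solution on $f$ admits a global estimate, with no need for (S).

**Proposition 4.** *Assume (H). Let $f'\in L^2(I)$ be arbitrary, and let $g_0'$ solve (3.1) with $f'$ in place of $f$. Then*
$$\|\Phi_0\,(g_0'-g_0)\|_{H^2}\le\|f'-f\|_I.$$
*Moreover, $g_0'\to g_0$ in $H^2$ as $f'\to f$ in $L^2(I)$.*

*Proof.* Let $d=g_0'-g_0$. By (3.15), and because $g_0'|_I$ is the projection of $f'$ onto the convex set $\mathcal B|_I$,
$$\int w_0|d|^2\le\|g_0'-f\|_I^2-\|g_0-f\|_I^2,\qquad \|d\|_I^2\le\|g_0-f'\|_I^2-\|g_0'-f'\|_I^2 .$$
The right sides add up to $2\operatorname{Re}\int_I(f'-f)\bar d\le\|f'-f\|_I^2+\|d\|_I^2$. This proves the estimate.

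As $f'\to f$, it follows that $g_0'\to g_0$ in $L^2(I)$ and in measure on $J$. By saturation, $\|g_0'-h\|_J\le\|M\|_J=\|g_0-h\|_J$. This bound turns convergence in measure into weak convergence in $L^2(J)$, and then into norm convergence. $\square$

For a single constraint, Proposition 4 gives
$$\|g_0'-g_0\|_{H^2}\le\max\{1,(1+\mu)^{-1/2}\}\,\|f'-f\|_I$$
for perturbations of any size. The corresponding bound in [4, Sect. 7] is a first-order estimate with a larger constant.

## 6 Conclusions

Under (H), saturation and the solution formula of [4] hold for local bounds on an arbitrary $\sigma$-algebra, with a function in place of the Lagrange parameter. In the pointwise case this removes the condition $|\partial I|=0$ of [5] and admits any reference function in $L^2(J)$. Under (S), saturation determines the multiplier within $\Lambda$, and for pointwise bounds its critical integrability exponent is $\pi/(2\arcsin\theta)$.

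Two questions remain. When (S) fails, we identify $\lambda_0$ through (3.3) and as the limit of (3.4), but we have not found a class of weights in which saturation alone determines it. We also do not know whether the rate in Proposition 3 is optimal.
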